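\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{A derivative-free proof of the representer theorem\\ for deep kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the infinite-sample representer theorem of Bohn, Griebel and Rieger for compositions of functions from reproducing kernel Hilbert spaces. One Lipschitz estimate shows that the inner product with a layer of a minimizer is bounded with respect to a weighted $L_2$ norm. The Riesz representation theorem then yields the integral formula for this layer. The argument treats all layers alike and relies on no earlier representer theorem. It uses neither convexity nor differentiability, so the theorem extends to Lipschitz kernels and to nonconvex, nonsmooth losses. We also include a proof of the finite-sample version and show that H\"older continuity of the kernels would not suffice.
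\end{abstract}

\section{Introduction}
\label{sec:intro}

Representer theorems describe the minimizers of regularized risks in a reproducing kernel Hilbert space (RKHS). For finitely many samples, a minimizer is a linear combination of kernel translates centered at the data, see \cite{KW,SHS}. For a general data distribution, the linear combination becomes an integral of kernel translates against a density, see \cite{DeVito} and \cite[Chapter 5]{SC}, as well as \cite{CSV,MTS} for vector-valued functions. The first statement follows from an orthogonal projection. For the second, such a projection only places the minimizer in the closed span of the kernel translates, and a further argument has to produce the density. The works just cited use convex losses for this purpose.

In deep kernel learning, one minimizes over compositions $f_1\circ\ldots\circ f_L$ in which each layer belongs to its own RKHS. Building on the two-layer result of Dinuzzo \cite{Dinuzzo}, Bohn, Griebel and Rieger \cite{BGR} established both types of representer theorem for any number of layers. Their finite-sample theorem again follows by projection, and it has since been applied and adapted in e.g.\ \cite{Wahkon,LCA,WSH}. The technical work in \cite{BGR} lies in the infinite-sample theorem. Its proof invokes the single-layer theorem of \cite{SC} for the outermost function and develops a differential calculus of vector-valued Nemitski losses for the remaining ones. We are not aware of another proof in the literature.

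In this paper, we prove the infinite-sample theorem without these tools. Our starting point is that the density does not have to be computed. It suffices to show that the inner product of a layer with a test function $g$ is controlled by the values of $g$ on the inputs of this layer. Measured in a suitably weighted $L_2$ norm, such a bound follows directly from minimality, and the Riesz representation theorem turns it into a density. This use of the Riesz theorem is classical; it is the rank-one case of Douglas' range inclusion lemma \cite{Douglas}. From \cite{BGR} we keep the idea of working from the outermost layer inwards and of deducing the regularity of each layer from its representation. For the finite-sample theorem, the known projection argument already takes only a few lines. We include it for completeness and claim no novelty for it.

We proceed as follows. Section \ref{sec:rkhs} recalls the elementary facts that we need. In Section \ref{sec:main}, we prove the two representer theorems and compare our argument with the original one. Section \ref{sec:effects} illustrates which kernels the result can and cannot cover, and Section \ref{sec:conclusion} contains some closing remarks.

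\section{Reproducing kernel Hilbert spaces and Lipschitz bounds}
\label{sec:rkhs}

In this section we fix our notation. We write $|\cdot|$ for the Euclidean norm of a vector and for the spectral norm of a matrix. Subsets of Euclidean spaces carry their Borel $\sigma$-algebra.

\subsection{Kernel translates and their integrals}

Let $\HH$ be an RKHS of $\R^d$-valued functions on a subset $D$ of a Euclidean space, see \cite{MP}. Its kernel $K:D\times D\to\R^{d\times d}$ satisfies $K(\bu,\bz)=K(\bz,\bu)^T$ and
\begin{equation}\label{eq:repr}
 \bv^Tg(\bz)=\big(g,K(\cdot,\bz)\bv\big)_{\HH}
 \qquad\text{for all } g\in\HH,\ \bz\in D,\ \bv\in\R^d.
\end{equation}
We always put the center of a kernel translate in the second argument.

Suppose that $K$ is continuous and that $|K(\bz,\bz)|\le c$ on $D$. The inner product of $K(\cdot,\bz)\bv$ and $K(\cdot,\bz')\bv'$ is $\bv^TK(\bz,\bz')\bv'$. Hence $K(\cdot,\bz)\bv\in\HH$ depends continuously on $(\bz,\bv)$ and has norm at most $\sqrt c\,|\bv|$. It follows that every $g\in\HH$ is continuous with
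\begin{equation}\label{eq:sup}
 \sup_{\bz\in D}|g(\bz)|\le\sqrt c\,\|g\|_{\HH}.
\end{equation}
It also follows that $K(\cdot,\bz)A$ is Bochner integrable in $\HH$ whenever $\bz$ is a measurable $D$-valued map and $A$ is an integrable $\R^d$-valued map on a probability space. By \eqref{eq:repr}, its integral is characterized by
\begin{equation}\label{eq:bochner}
 \Big(\int K(\cdot,\bz)A\dd\PP,\;g\Big)_{\HH}=\int A^Tg(\bz)\dd\PP
 \qquad\text{for all } g\in\HH.
\end{equation}

\subsection{Lipschitz bounds along paths}

We do not want to assume that the domains are convex. Therefore, we call a map $\phi$ on $D$ \emph{path-Lipschitz} with constant $c$ if
\[
 \Lip(\phi\circ\gamma)\le c\,\Lip(\gamma)
 \qquad\text{for every Lipschitz path }\gamma:[0,1]\to D.
\]
For convex $D$, this is the usual Lipschitz condition. A composition of path-Lipschitz maps is path-Lipschitz, and the constants multiply. By the mean value inequality, a $C^1$ map whose derivative is bounded by $c$ is path-Lipschitz with constant $c$.

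\section{Representer theorems for compositions of reproducing kernel Hilbert spaces}
\label{sec:main}

We work in the setting of \cite{BGR}. For $l=1,\ldots,L$, let $\HH_l$ be an RKHS with kernel $K_l$ whose elements map a finite-dimensional domain $D_l$ into a set $R_l\subseteq\R^{d_l}$. We assume $d_1=1$, $D_L=\Omega$ and $R_l\subseteq D_{l-1}$ for $l\ge2$. Given functions $f_l\in\HH_l$, we denote the input of the $l$-th layer by
\[
 \bz_l(\bx):=f_{l+1}\circ\ldots\circ f_L(\bx),\qquad \bz_L(\bx):=\bx.
\]
In both proofs below, we vary a single function $f_l$ and keep all others fixed. Such a variation does not affect $\bz_l$.

\subsection{The finite-sample representer theorem}

We begin with \cite[Theorem 1]{BGR}. Its proof is the projection argument of \cite{SHS}, applied to one layer; see also \cite{BGR,Dinuzzo} and \cite[Theorem 6]{LCA}.

\begin{theorem}\label{theo:finite}
Let $(\bx_i,y_i)\in\Omega\times\R$ for $i=1,\ldots,N$, let $\LL:\R^2\to[0,\infty]$ be any function, and let $\Theta_1,\ldots,\Theta_L:[0,\infty)\to[0,\infty)$ be strictly increasing. If
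\[
 \sum_{i=1}^N\LL\big(y_i,f_1\circ\ldots\circ f_L(\bx_i)\big)+\sum_{l=1}^L\Theta_l\big(\|f_l\|_{\HH_l}^2\big)
\]
attains a finite\footnote{Finiteness is implicit in \cite{BGR}. If the functional is identically $\infty$, then every tuple minimizes it and nothing can be concluded.} minimum over $\HH_1\times\ldots\times\HH_L$ at $(f_1,\ldots,f_L)$, then
\[
 f_l\in V_l:=\operatorname{span}\big\{K_l(\cdot,\bz_l(\bx_i))\bv \mid i=1,\ldots,N,\ \bv\in\R^{d_l}\big\}
 \qquad\text{for } l=1,\ldots,L.
\]
\end{theorem}

\begin{proof}
Let $p$ be the orthogonal projection of $f_l$ onto the finite-dimensional space $V_l$. By \eqref{eq:repr}, the function $f_l-p$ vanishes at every $\bz_l(\bx_i)$. Thus, replacing $f_l$ by $p$ can only change the $l$-th penalty term. Minimality gives $\|p\|_{\HH_l}\ge\|f_l\|_{\HH_l}$, and hence $f_l=p$.
\end{proof}

The conclusion says that $(f_l,g)_{\HH_l}=0$ whenever $g\circ\bz_l$ vanishes on the data. For infinitely many samples, we will prove a quantitative form of this statement, namely \eqref{eq:key} below.

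\subsection{The infinite-sample representer theorem}

Now let $\PP$ be a probability distribution on $\Omega\times R_1$, let $\LL:R_1\times\R\to[0,\infty)$ be a measurable loss and let $\lambda_1,\ldots,\lambda_L>0$. We consider
\begin{equation}\label{eq:J}
 J(f_1,\ldots,f_L):=\int_{\Omega\times R_1}\LL\big(y,f_1\circ\ldots\circ f_L(\bx)\big)\dd\PP(\bx,y)+\sum_{l=1}^L\lambda_l\|f_l\|_{\HH_l}^2 .
\end{equation}
The hypotheses of \cite[Theorem 2]{BGR} are as follows. Each $K_l$ belongs to $C^1(D_l\times D_l)$ and satisfies
\begin{equation}\label{eq:origK}
 |K_l(\bz,\bz)|\le c_l,\qquad \|\partial_{\bz}K_l(\bu,\bz)\|\le c_l
 \qquad\text{for all }\bu,\bz\in D_l
\end{equation}
with some $c_l<\infty$. The loss is convex and differentiable in its second argument, and
\begin{equation}\label{eq:origL}
 |\partial_t^k\LL(y,t)|\le b_k(y)+h_k(|t|)\qquad\text{for } k=0,1
\end{equation}
with $\PP$-integrable $b_k:R_1\to[0,\infty)$ and increasing $h_k:[0,\infty)\to[0,\infty)$. By the mean value inequality and the symmetry of $K_l$, these hypotheses imply the following two conditions, which are all that we use.
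\begin{itemize}
\item[(K)] Each $K_l$ is continuous. For all $\bz\in D_l$, we have $|K_l(\bz,\bz)|\le c_l$, and the matrix-valued map $\bu\mapsto K_l(\bu,\bz)$ is path-Lipschitz with constant $c_l$.
\item[(L)] The functions $\LL(y,0)$ and $b_1(y)$ are $\PP$-integrable, and
\[
 |\LL(y,s)-\LL(y,t)|\le\big(b_1(y)+h_1(M)\big)\,|s-t|\qquad\text{whenever } |s|,|t|\le M.
\]
\end{itemize}
Under these conditions, $J$ is finite everywhere because of \eqref{eq:sup}.

\begin{theorem}\label{theo:infinite}
Assume the hypotheses of \cite[Theorem 2]{BGR} or, more generally, {\rm(K)} and {\rm(L)}. Let $(f_1,\ldots,f_L)$ minimize \eqref{eq:J} over $\HH_1\times\ldots\times\HH_L$. Then, for each $l=1,\ldots,L$, there is a $\PP$-integrable function $A_l:\Omega\times R_1\to R_l$ such that
\begin{equation}\label{eq:main}
 f_l=-\frac{1}{2\lambda_l}\int_{\Omega\times R_1}K_l\big(\cdot,\bz_l(\bx)\big)\,A_l(\bx,y)\dd\PP(\bx,y)
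\end{equation}
as a Bochner integral in $\HH_l$. Moreover, $f_l$ is path-Lipschitz.
\end{theorem}

\begin{proof}
Let $w(y):=1+b_1(y)$ and define the finite measure $\mathrm{d}\nu:=w\dd\PP$. We use induction on $l$. Thus we may assume that $F:=f_1\circ\ldots\circ f_{l-1}$ is path-Lipschitz with some constant $\Lambda$, where $F$ is the identity for $l=1$.

\smallskip
\emph{Step 1: Minimality gives an $L_2$ bound.}
Let $g\in\HH_l$ with $\|g\|_{\HH_l}\le1$ and let $\bz\in D_l$. The path $t\mapsto(f_l+tg)(\bz)$ stays in $R_l$ and has Lipschitz constant $|g(\bz)|$. Hence the numbers $F((f_l+g)(\bz))$ and $F(f_l(\bz))$ differ by at most $\Lambda|g(\bz)|$. Each of them is a value of $f_1$ or, if $l=1$, of $f_1+g$. By \eqref{eq:sup}, they are bounded in modulus by $M:=\sqrt{c_1}\,(\|f_1\|_{\HH_1}+1)$, and (L) yields
\begin{equation}\label{eq:pointwise}
 \big|\LL\big(y,F((f_l+g)(\bz))\big)-\LL\big(y,F(f_l(\bz))\big)\big|
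 \le\Lambda\big(1+h_1(M)\big)\,w(y)\,|g(\bz)|.
\end{equation}
We insert $\bz=\bz_l(\bx)$, integrate with respect to $\PP$ and apply the Cauchy--Schwarz inequality for $\nu$. With $C:=\Lambda(1+h_1(M))\,\nu(\Omega\times R_1)^{1/2}$, we obtain
\begin{align*}
 0&\le J(f_1,\ldots,f_l+g,\ldots,f_L)-J(f_1,\ldots,f_L)\\
  &\le C\,\|g\circ\bz_l\|_{L_2(\nu)}+2\lambda_l(f_l,g)_{\HH_l}+\lambda_l\|g\|_{\HH_l}^2 .
\end{align*}
For arbitrary $g\in\HH_l$, we apply this to $\pm\varepsilon g$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{eq:key}
 2\lambda_l\,\big|(f_l,g)_{\HH_l}\big|\le C\,\|g\circ\bz_l\|_{L_2(\nu)}\qquad\text{for all } g\in\HH_l .
\end{equation}

\emph{Step 2: The bound gives the density.}
By \eqref{eq:key}, the assignment $g\circ\bz_l\mapsto-2\lambda_l(f_l,g)_{\HH_l}$ is a well-defined bounded linear functional on the subspace $W:=\{g\circ\bz_l\mid g\in\HH_l\}$ of $L_2(\nu;\R^{d_l})$. The Riesz representation theorem in the closure $\overline W$ provides $a\in\overline W$ with
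\[
 -2\lambda_l(f_l,g)_{\HH_l}=\int a^Tg(\bz_l)\dd\nu=\int(wa)^Tg(\bz_l)\dd\PP\qquad\text{for all } g\in\HH_l.
\]
Set $A_l:=wa$. Since $\nu$ is finite, we have $\int|A_l|\dd\PP=\int|a|\dd\nu<\infty$, and \eqref{eq:main} follows from \eqref{eq:bochner}. Furthermore, $a$ is an almost everywhere limit of elements of $W$. So $A_l(\bx,y)$ lies almost everywhere in the finite-dimensional linear space $\{g(\bz_l(\bx))\mid g\in\HH_l\}\subseteq R_l$. We put $A_l:=0$ on the exceptional null set.

\smallskip
\emph{Step 3: The density gives the Lipschitz bound.}
For a Lipschitz path $\gamma$ in $D_l$, we evaluate \eqref{eq:main} at $\gamma(s)$ and $\gamma(t)$. Then (K) shows
\[
 |f_l(\gamma(s))-f_l(\gamma(t))|\le\frac{c_l}{2\lambda_l}\,\|A_l\|_{L_1(\PP)}\,\Lip(\gamma)\,|s-t|.
\]
Thus $f_l$ is path-Lipschitz, which closes the induction.
\end{proof}

Note that \eqref{eq:key} only requires small perturbations of one layer. The theorem therefore remains true if each $f_l$ is merely a local minimizer of $J$ with the other layers held fixed.

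\subsection{Relation to the original proof}

The proof in \cite{BGR} obtains the density as a gradient. After passing to pushforward measures, it applies \cite[Theorem 5.8]{SC} to the layer $l=1$, which is where convexity enters. For $l\ge2$, it introduces Nemitski vector losses and proves two lemmas about them. The first establishes the Fr\'echet differentiability of the associated risks and describes the critical points. The second verifies, by the chain rule and another differentiation under the integral, that the loss composed with the outer layers belongs to this class. In our proof, the estimate \eqref{eq:pointwise} and the Riesz theorem replace the single-layer theorem and both lemmas. The derivatives in question are never formed, and under (K) and (L) they need not exist.

The gradient formula is not part of the statement of \cite[Theorem 2]{BGR}, but it can be recovered afterwards. Assume the original hypotheses and let the domains be open. By \eqref{eq:main} and \eqref{eq:origK}, every layer is then $C^1$ with bounded derivative. Let $G_l(\bx,y)$ be the gradient of $\LL(y,F(\cdot))$ at $f_l(\bz_l(\bx))$, which is bounded by a multiple of $w(y)$. With \eqref{eq:pointwise} as a majorant, we may differentiate $J(f_1,\ldots,f_l+tg,\ldots,f_L)$ at $t=0$ and find $-2\lambda_l(f_l,g)_{\HH_l}=\int G_l^Tg(\bz_l)\dd\PP$. Hence \eqref{eq:main} also holds with $G_l$ in place of $A_l$, and our function $a$ is the orthogonal projection of $G_l/w$ onto $\overline W$.

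Both proofs use an induction because the hypotheses do not make all elements of $\HH_l$ regular. For instance, the kernel $K(u,z)=\exp(-|u-z|^{3/2})$ on $\R$ is $C^1$ and satisfies \eqref{eq:origK}. However, the functional $g\mapsto(g(u)-g(0))/u$ has norm $(2-2K(u,0))^{1/2}/|u|$, which is unbounded as $u\to0$. By the uniform boundedness principle, the RKHS contains functions that are not Lipschitz.

\section{The effects of kernel regularity}
\label{sec:effects}

This section illustrates the scope of Theorem \ref{theo:infinite}. It is not needed for the proofs above.

\subsection{Nonsmooth kernels and losses}

Condition (K) holds for the Laplace kernel $\exp(-|\bu-\bz|)$. It also holds for the tensor-product Mat\'ern kernel of order one, which is a multiple of $\exp(-\|\bu-\bz\|_1)$ and serves as an outer kernel in the experiments of \cite{BGR}. Neither kernel is $C^1$. Condition (L) holds for the $\varepsilon$-insensitive loss if $|y|$ is integrable, and it holds for nonconvex losses such as $\min(|y-t|,1)$. None of these cases is covered by \cite[Theorem 2]{BGR}.

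\subsection{A two-layer example with a H\"older kernel}

The Lipschitz condition in (K) cannot be replaced by a H\"older condition with any exponent $\theta\in(0,1)$. To see this, let $L=2$ and let all domains and ranges be $\R$. Let $\phi(u):=\min(|u|^\theta,1)$, and let $\psi$ be a smooth function with support in $(-\frac12,\frac12)$ and $\psi(0)=1$. We choose
\[
 K_1(u,z):=\phi(u)\phi(z),\qquad K_2(u,z):=\sum_{n\ge1}\psi(u-n)\psi(z-n).
\]
Then $K_1$ is bounded and $\theta$-H\"older continuous, while $K_2$ is smooth and satisfies \eqref{eq:origK}. The two spaces consist of the functions $f_1=\alpha\phi$ with norm $|\alpha|$ and $f_2=\sum_nu_n\psi(\cdot-n)$ with norm $\|(u_n)\|_{\ell_2}$. Let $\PP$ assign the probability $p_n=p_1n^{\theta-2}$ to the point $(n,1)$ for $n\ge1$. For the least-squares loss and $\lambda_1=\lambda_2=\lambda<p_1/2$, we have
\[
 J=\lambda\alpha^2+\sum_{n\ge1}q_n(|u_n|),\qquad q_n(s):=p_n\big(1-\alpha\phi(s)\big)^2+\lambda s^2 .
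\]
A minimizing sequence is bounded, so it has a subsequence along which $\alpha$ and each $u_n$ converge. By Fatou's lemma, the limit is a minimizer.

Every minimizer has $\alpha>0$. Indeed, $J\ge1$ for $\alpha\le0$, whereas $\alpha=1$ and $(u_n)=(1,0,0,\ldots)$ give $J=1-p_1+2\lambda<1$. Moreover, $s_n:=|u_n|$ minimizes $q_n$ on $[0,\infty)$. Since $q_n(s)-q_n(0)=-2\alpha p_ns^\theta+o(s^\theta)$ as $s\downarrow0$, we have $s_n>0$. We also have $s_n\to0$, so $q_n'(s_n)=0$ for large $n$, i.e.
\[
 \lambda s_n^{2-\theta}=\alpha\theta p_n\big(1-\alpha s_n^\theta\big).
\]
Thus $ns_n$ has a positive limit, and $\sum_ns_n=\infty$. On the other hand, evaluating \eqref{eq:main} for $l=2$ at the point $n$ would give $2\lambda s_n=p_n|A_2(n,1)|$, which is summable for an integrable $A_2$. Hence the inner layer has no representation of the form \eqref{eq:main}.

\section{Conclusion}
\label{sec:conclusion}

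In this paper, we reduced the infinite-sample representer theorem for deep kernel learning to the inequality \eqref{eq:key}, which is a quantitative form of the orthogonality relation behind the finite-sample theorem. Minimality yields this inequality, the Riesz theorem converts it into an integral representation, and the representation supplies the Lipschitz bound for the next layer. As a by-product, the convexity and differentiability assumptions of \cite{BGR} can be dropped. The Lipschitz condition that remains on the kernels cannot be weakened within the H\"older scale.

\end{document}
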